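# A SHORT PROOF OF THE NTK GENERALIZATION BOUND FOR ARBITRARY INITIALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The neural tangent kernel (NTK) bounds the test error of a wide two-layer ReLU network by a quantity that can be computed before training. A recent manuscript extends this bound to arbitrary initial weights. Its proof, like the earlier ones, approximates the whole training trajectory by kernel dynamics. We give a short proof that avoids this approximation. Gradient descent approaches one fixed vector until the residual falls below a threshold, and the residual decays geometrically afterwards. One orthogonal projection then locates the trained weights. The only outside result needed is the textbook Rademacher bound. The argument gives explicit constants and removes two hypotheses of the original theorem. It also covers Gaussian initialization.

## 1 INTRODUCTION

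Wide neural networks trained by gradient descent (GD) can fit their training data exactly and still predict well. When the weights move little, this behavior is governed by the Gram matrix $H$ of the output gradients, called the NTK (Jacot et al., 2018). For two-layer ReLU networks, Du et al. (2019) proved that GD converges linearly. Arora et al. (2019) bounded the test error by $\sqrt{2y^\top (H^\infty)^{-1}y/n}$ when the initial weights are small Gaussians. The role of the initialization was studied further by Zhang et al. (2019) and Kim et al. (2020).

The manuscript of Anonymous (n.d.), which we call *the source*, replaces the labels $y$ by the initial residual $y-u(0)$. It states two generalization bounds.

- (a) (Arbitrary initialization) Its main result, Theorem 3.1, bounds the test error by the sum over outputs of $\|H^{-1/2}(y-u(0))\|/\sqrt n$, plus a lower-order term. Here $H$ is computed at the given initial weights.
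- (b) (Gaussian initialization) Its Theorem 2.5 is the single-output version with the infinite-width kernel $H^\infty$.

The source's proofs follow Arora et al. (2019). They control the drift of the Gram matrix and compare each residual with $(I-\eta H)^k(y-u(0))$. They then insert this comparison into the weight updates and estimate three matrix series. The analyses of Oymak et al. (2019), who treat arbitrary initialization for smooth activations, and of Heckel & Soltanolkotabi (2019) also compare GD with a linearized trajectory.

In this paper we prove (a) without a reference trajectory, an eigenvector expansion, or an estimate on the drift of the Gram matrix. Let $v^*$ be the shortest displacement of the weights that fits the data in the linearized network, and let $\lambda=\lambda_{\min}(H)$. We use two observations.

1. The distance to $v^*$ decreases as long as the residual exceeds $\sqrt\lambda\,\|v^*\|$. Together with linear convergence, this bounds the sum of all residual norms.
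2. The final residual controls the part of the displacement that lies in the row space of the initial Jacobian. The sum of the residual norms controls the remaining part.

The tools are familiar. The squared-distance potential goes back to Novikoff (1962). It was applied to networks by Allen-Zhu & Li (2019), Ji & Telgarsky (2020) and Liu et al. (2023). Closest to our use is Ji & Telgarsky (2020), who bound the movement of neurons under the logistic loss over a finite horizon. Our convergence step is the usual descent estimate, as in Oymak & Soltanolkotabi (2019). Freezing activation patterns comes from Li & Liang (2018) and Du et al. (2019). The Rademacher step follows the plan of Arora et al. (2019); more general complexity bounds, which we do not need, are in Lei & Xie (2026). Our contribution is to stop the potential at the threshold above and combine it with the projection.

Both (a) and (b) are printed for the squared loss with a fixed leading coefficient. The source's proofs treat this loss as bounded and give the coefficient only as $O(1)$. We keep track of the bound $M$ on the prediction error and obtain the coefficient $M$. Appendix C shows that the printed statements are false if this dependence is ignored.

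**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Weights are vectors $v\in\mathbb R^{md}$ with blocks $v[1],\dots,v[m]\in\mathbb R^d$. The sample $(x_p,y_p)_{p\le n}$ is i.i.d. from $\mathcal D$, and $\|x_p\|\le1$. We put $\sigma(t)=\max(t,0)$ and $\sigma'(t)=\mathbb 1\{t\ge0\}$. Hidden constants do not depend on $\mathcal D$ or $d$.

## 2 NTK-BASED ANALYSIS FOR A SINGLE OUTPUT

Section 2.1 recalls the setting. Section 2.2 states the bound from which the other results follow, and Section 2.3 applies it to Gaussian weights.

### 2.1 PRELIMINARY: THE NETWORK AND ITS COMPLEXITY MEASURE

Fix signs $a\in\{\pm1\}^m$ and consider

$$f_W(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top x).$$

Let $W(k)$ be the GD iterates with step size $\eta$ for the loss $\frac12\sum_p(f_W(x_p)-y_p)^2$. Let $u(k)=(f_{W(k)}(x_p))_{p\le n}$. Define

$$H_{pq}=\frac{x_p^\top x_q}{m}\sum_{r=1}^m\sigma'(w_r(0)^\top x_p)\,\sigma'(w_r(0)^\top x_q),\qquad \lambda=\lambda_{\min}(H),\qquad B=\|H^{-1/2}(y-u(0))\|.$$

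Since $H_{pp}\le1$, we have $\lambda\le1$. Up to a constant factor, $B/\sqrt n$ is the source's *revised complexity measure of data*. The fraction of small pre-activations is

$$\varphi(R)=\frac1{nm}\,\#\{(p,r):|w_r(0)^\top x_p|\le R\}.$$

For $M\ge1$, put

$$L_M(W)=\tfrac12\,\mathbb E_{\mathcal D}\min\{(f_W(x)-y)^2,\,M^2\}.$$

This equals the squared test error $L_\infty(W)$ whenever $|f_W(x)-y|\le M$ almost surely.

### 2.2 GENERALIZATION ERROR FROM A FIXED INITIALIZATION

**Theorem 1.** *Let $(W(0),a)$ be independent of the sample, and fix $M\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds for all $\gamma\in(0,\frac1{12}]$, $\eta\in(0,\frac1{2n}]$, $R>0$ and $k$. If*

$$\lambda>0,\qquad \varphi(R)\le\frac{\gamma^2\lambda}{n},\qquad R\sqrt m\ge4B\sqrt{\frac n\lambda}+1,\qquad k\ge\frac{4\log(1/\gamma)}{\eta\lambda},\tag{1}$$

*then*

$$L_M(W(k))\le(1+10\gamma)\frac{MB}{\sqrt n}+3M^2\sqrt{\frac{\log(9Mn/(\lambda\delta))}{n}}.\tag{2}$$

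**Remark.** Since $L_M\le M^2/2$, only the case $B\le M\sqrt n$ matters. The first term of Eq. 2 may therefore be replaced by $MB/\sqrt n+10\gamma M^2$.

### 2.3 RECOVERING THE BOUND FOR GAUSSIAN INITIALIZATION

Suppose now that $\|x\|=1$ almost surely, that $w_r(0)\sim\mathcal N(0,\kappa^2I)$, and that the $a_r$ are uniform signs, all independent. Let $H^\infty$ be the mean of $H$ over $W(0)$. Define $\lambda_\infty$ and $B_\infty$ as above, with $H^\infty$ in place of $H$.

**Corollary 1.** *Fix $c,M\ge1$, and let $\kappa>0$, $n\ge144$ and $0<\eta\le1/(2n)$. Suppose that, with probability at least $1-\delta/3$, the sample satisfies*

$$\lambda_\infty>0,\qquad\|y\|^2\le cn,\qquad m\ge C\Big(1+\frac c{\kappa^2}\Big)\frac{n^6}{\lambda_\infty^4\delta^3},$$

*where $C$ is a sufficiently large absolute constant. Then, with probability at least $1-\delta$, for all $k\ge3\log n/(\eta\lambda_\infty)$,*

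$$L_M(W(k))\le\frac{MB_\infty}{\sqrt n}+O\Big(\sqrt{\tfrac1n\log\tfrac n{\lambda_\infty\delta}}\Big).$$

For $M=\sqrt2$ the loss takes values in $[0,1]$, and the right side is exactly that of the source's Theorem 2.5. The next result describes what happens when the loss is not bounded.

**Proposition 1.** *In Corollary 1, let $\kappa=\Theta(1)$ and $|y|\le\sqrt c$ almost surely. Put $\Lambda=\log(n/\delta)$.*

*(a) With probability at least $1-3\delta$, for the same $k$, we have $L_\infty(W(k))\le C'(B_\infty^2+\Lambda)\Lambda/n$, where $C'$ depends only on $c$ and $\kappa$.*

*(b) There are distributions $\mathcal D_n$ for which, with probability at least $1-\delta/3-o(1)$, we have $\lambda_\infty\ge n^{-3/2}/4$ and $B_\infty/\sqrt n=O(n^{1/4})$, but $L_\infty(W(k))=\Omega(n^{3/8})$.*

By (a), the source's Theorem 2.5 holds for the unbounded loss, with its printed coefficient, when $B_\infty/\sqrt n\le1/(C'\Lambda)$ and $\Lambda^3\le n$. By (b), it does not hold without some restriction.

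**Remark.** The proof of Corollary 1 gives linear convergence for every $\kappa>0$. This agrees with Arora et al. (2019) and contradicts the source's Theorem 2.3. The source's Lemma 4, on which that theorem rests, treats $W(k)$ as independent of $a$. So does its Lemma 11, which is used to bound the loss in its Theorem 2.5.

## 3 RECOVERING THE BOUND FOR ARBITRARY INITIALIZATION

### 3.1 PROBLEM SETUP

In the source's general model, $x$ is the output of a frozen feature extractor and the network has $d_o$ outputs. The $m$ neurons form $d_o$ groups of size $\bar m=m/d_o$. Group $i$ feeds only output $i$, with scale $1/\sqrt{\bar m}$ and independent uniform signs. The initial weights $W(0)$ are arbitrary, and are chosen independently of the signs and the sample.

The training loss is the sum of the squared losses of the outputs. Hence GD trains $d_o$ separate networks of the form in Section 2.1, each of width $\bar m$. We attach an index $i$ to their quantities, write $Y_i\in\mathbb R^n$ for their labels, and put $\lambda_0=\min_i\lambda_i$.

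We use the following hypotheses of the source, with a constant $c\ge1$ in place of each $O(\cdot)$.

**Condition 1.** *We have $\lambda_0>0$, and there is $R>0$ such that $\varphi_i(R)\le c\lambda_0/n^2$ for all $i$ and $m\ge C_0\,n^2/(\lambda_0^2R^2\delta)$.*

**Condition 2.** *For all $i$, we have $\|Y_i\|^2\le cn$ and $\sum_p\sum_{r\in\text{group }i}(w_r(0)^\top x_p)^2\le cn\bar m$. Also, $0<\eta\le c\lambda_0/n^2$.*

Here $C_0$ is the constant in the source's $\Omega(\cdot)$. We regard $d_o$ as fixed and take $C_0=169\,c\,d_o^2$.

### 3.2 THE MULTI-OUTPUT BOUND

**Theorem 2** (Theorem 3.1 of the source). *Fix $M\ge1$ and let $n\ge\max(144c,d_o)$. Suppose that Conditions 1 and 2 hold with probability at least $1-\delta/3$. Then, with probability at least $1-\delta$, for all $k\ge2\log n/(\eta\lambda_0)$,*

$$\sum_{i=1}^{d_o}L_{M,i}(W(k))\le M\sum_{i=1}^{d_o}\frac{\|H_i^{-1/2}(Y_i-u_i(0))\|}{\sqrt n}+O\Big(d_o\sqrt{\tfrac1n\log\tfrac n{\lambda_0\delta}}\Big).\tag{3}$$

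*The hidden constant depends only on $c$ and $M$. When every output has error at most $M$ almost surely under $\mathcal D$, the left side equals $\mathbb E_{\mathcal D}\frac12\|y-f_{W(k)}(x)\|^2$.*

**Remark.** The last sentence is where the source's Condition 3 (bounded outputs) enters, in the form used in its proof of Theorem F.4. For $M=1$, Eq. 3 has the printed coefficient $1$. For any $M=O(1)$, it gives the $O(1)$ coefficient of that proof. Appendix C.1 shows that no coefficient below $M/2$ is possible. It also shows that boundedness on most test inputs is not enough, and that $W(0)$ cannot be allowed to depend on the sample.

**Remark.** Two hypotheses of the source are not needed. One is its second bound on small pre-activations, of order $\min(\lambda_0^2,\lambda_0^3)/n^4$. The other is its second width requirement, $m=\Omega(d_on^4/\min(\lambda_0^2,\lambda_0^4))$.

## 4 CONCLUSION

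The NTK generalization bound depends only on where training ends and on how far each neuron moves. A distance potential, linear convergence and one projection give both. Appendix A contains the entire proof for arbitrary initialization. Appendices B and C treat Gaussian weights and the limits of the statements.

## APPENDIX

## A PROOFS OF THEOREMS 1 AND 2

### A.1 TWO LEMMAS

The first lemma replaces the network by a map that is nearly affine everywhere.

**Lemma 1.** *Let $R>0$ and $\varepsilon=\sqrt{n\varphi(R)}$. There are maps $g:\mathbb R^{md}\to\mathbb R^n$ and $J:\mathbb R^{md}\to\mathbb R^{n\times md}$ such that, for all $v,v'$,*

$$\|J(v)\|\le\sqrt n,\qquad\|J(v)-J(0)\|\le\varepsilon,\qquad\|g(v')-g(v)-J(v)(v'-v)\|\le\varepsilon\|v'-v\|.\tag{4}$$

*On the set $Q=\{v:\max_r\|v[r]\|\le R\}$, they equal the residual $(f_{W(0)+v}(x_p)-y_p)_p$ and its Jacobian. In particular, $J(0)J(0)^\top=H$.*

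*Proof.* Call $(p,r)$ *free* if $|w_r(0)^\top x_p|\le R$. Set $\sigma_{pr}=\sigma$ for free pairs and $\sigma_{pr}(t)=\sigma'(w_r(0)^\top x_p)\,t$ for the others. With $t_{pr}=(w_r(0)+v[r])^\top x_p$, define

$$g(v)_p=\frac1{\sqrt m}\sum_ra_r\sigma_{pr}(t_{pr})-y_p,\qquad J(v)_{p,r}=\frac{a_r}{\sqrt m}\,\sigma_{pr}'(t_{pr})\,x_p^\top.$$

On $Q$ only free pairs can change sign, so $g$ and $J$ agree there with the network.

Each block of $J(v)$ or of $J(v)-J(0)$ has norm at most $1/\sqrt m$. Only the $m\varepsilon^2$ free pairs contribute to the difference. This proves the first two bounds.

For the third, note that $|\sigma(t')-\sigma(t)-\sigma'(t)(t'-t)|\le|t'-t|$. If $p$ lies in $N_p$ free pairs, Cauchy–Schwarz bounds the $p$-th coordinate of the error by $\sqrt{N_p/m}\,\|v'-v\|$. Square and sum over $p$. $\square$

The second lemma is the whole analysis of training.

**Lemma 2.** *Let $g,J$ satisfy Eq. 4. Put $v_0=0$ and $v_{t+1}=v_t-\eta J_t^\top g_t$, where $g_t=g(v_t)$ and $J_t=J(v_t)$. Let $H=J_0J_0^\top$, $\lambda=\lambda_{\min}(H)>0$ and $B=\|H^{-1/2}g_0\|$. Suppose that $\varepsilon\le\gamma\sqrt\lambda$, $0<\gamma\le\frac1{12}$ and $0<\eta\le\frac1{2n}$. Then:*

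*(i) $\|g_{t+1}\|^2\le(1-\frac23\eta\lambda)\|g_t\|^2$ for all $t$;*

*(ii) $\eta\sum_{t\ge0}\|g_t\|\le4B/\sqrt\lambda$;*

*(iii) $\|g_k\|\le\gamma\sqrt\lambda B$ and $\|v_k\|\le(1+7\gamma)B$ for all $k\ge4\log(1/\gamma)/(\eta\lambda)$.*

*Proof.* (i) Put $h=J_t^\top g_t$. By Eq. 4,

$$\|h\|\ge(\sqrt\lambda-\varepsilon)\|g_t\|\ge\tfrac{11}{12}\sqrt\lambda\|g_t\|\ge11\varepsilon\|g_t\|,$$

and $g_{t+1}$ is within $\eta\varepsilon\|h\|$ of $g_t-\eta J_th$. Since $\lambda\le n$, we have $\varepsilon\le\sqrt n/12$. Hence

$$\begin{aligned}\|g_{t+1}\|^2&\le\|g_t\|^2-2\eta\|h\|^2+2\eta\varepsilon\|g_t\|\|h\|+\eta^2(\sqrt n+\varepsilon)^2\|h\|^2\\&\le\|g_t\|^2-\big(2-\tfrac2{11}-\tfrac35\big)\eta\|h\|^2\le\big(1-\tfrac23\eta\lambda\big)\|g_t\|^2.\end{aligned}$$

(ii) Let $v^*=-J_0^\top H^{-1}g_0$, so that $J_0v^*=-g_0$ and $\|v^*\|=B$. Put $D_t=\|v_t-v^*\|$. Let $T$ be the first time at which $\|g_T\|\le\sqrt\lambda B$.

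Suppose that $t<T$ and $D_t\le B$. Then $\|v_t\|\le2B$. By Eq. 4, the vector

$$J_t(v_t-v^*)-g_t=(g_0-g_t+J_tv_t)-(J_t-J_0)v^*$$

has norm at most $3\varepsilon B\le\|g_t\|/4$. Therefore

$$D_{t+1}^2=D_t^2-2\eta\langle g_t,J_t(v_t-v^*)\rangle+\eta^2\|J_t^\top g_t\|^2\le D_t^2-\big(\tfrac32-\tfrac12\big)\eta\|g_t\|^2.$$

Since $D_0=B$, induction gives this inequality for every $t<T$. Summing it gives $\eta\sum_{t<T}\|g_t\|^2\le B^2$. Each $\|g_t\|$ in this sum exceeds $\sqrt\lambda B$, so

$$T\le\frac1{\eta\lambda},\qquad\eta\sum_{t<T}\|g_t\|\le\frac B{\sqrt\lambda}.\tag{5}$$

For $t\ge T$, part (i) gives

$$\|g_t\|\le(1-\eta\lambda/3)^{t-T}\sqrt\lambda B.\tag{6}$$

Thus $\eta\sum_{t\ge T}\|g_t\|\le3B/\sqrt\lambda$, and (ii) follows.

(iii) By Eq. 5, $\eta\lambda(k-T)\ge4\log(1/\gamma)-1\ge3\log(1/\gamma)$. Eq. 6 then gives $\|g_k\|\le\gamma\sqrt\lambda B$.

Let $P$ be the orthogonal projection onto the row space of $J_0$, so that $\|Pv\|\le\|J_0v\|/\sqrt\lambda$ for all $v$. The vector $J_0(v_k-v^*)=g_0+J_0v_k$ is within $\varepsilon\|v_k\|$ of $g_k$. Hence

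$$\|P(v_k-v^*)\|\le\gamma B+\gamma\|v_k\|\le2\gamma B+\gamma D_k.$$

The projection $I-P$ annihilates $v^*$ and every $J_0^\top g_t$. So, by (ii),

$$\|(I-P)(v_k-v^*)\|\le\eta\sum_{t<k}\|(J_t-J_0)^\top g_t\|\le4\gamma B.$$

Adding the two bounds gives $D_k\le6\gamma B/(1-\gamma)\le7\gamma B$. Finally, $\|v_k\|\le B+D_k$. $\square$

### A.2 PROOF OF THEOREM 1

We use the standard Rademacher bound (Mohri et al., 2018, Theorem 3.3 and Lemma 5.7). Let $\mathcal F$ be a class fixed before sampling, and let $\ell:\mathbb R\to[0,M]$ be 1-Lipschitz. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies

$$\mathbb E_{\mathcal D}\,\ell(f(x)-y)\le\frac1n\sum_p\ell(f(x_p)-y_p)+2\mathcal R(\mathcal F)+3M\sqrt{\frac{\log(2/\delta)}{2n}}.\tag{7}$$

Here $\mathcal R(\mathcal F)=\frac1n\mathbb E_\xi\sup_{f\in\mathcal F}\sum_p\xi_pf(x_p)$, and the $\xi_p$ are independent uniform signs.

*Proof of Theorem 1.* Condition on $(W(0),a)$. For positive integers $b,s$, let

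$$\mathcal F_{b,s}=\{f_{W(0)+v}:\ \|v\|\le b,\ \max_r\|v[r]\|\le s/\sqrt m\}.$$

Apply Eq. 7 to each class, with $\ell(t)=\min(|t|,M)$ and failure probability $\delta/(4b^2s^2)$. These probabilities sum to less than $\delta$. Fix a sample for which all the bounds hold, and assume Eq. 1. We may also assume $B\le M\sqrt n$, since otherwise Eq. 2 is trivial.

*The trained network lies in one class.* Take $g,J$ from Lemma 1. Then $\varepsilon\le\gamma\sqrt\lambda$, so Lemma 2 applies. Each block of $J_t^\top g_t$ has norm at most $\sqrt{n/m}\,\|g_t\|$. By Lemma 2(ii), for all $t$ and $r$,

$$\|v_t[r]\|\le\frac s{\sqrt m}\le R,\qquad\text{where }s=\big\lfloor4B\sqrt{n/\lambda}\big\rfloor+1.$$

So every $v_t$ lies in $Q$, and induction gives $W(t)=W(0)+v_t$. By Lemma 2(iii), $f_{W(k)}\in\mathcal F_{b,s}$ with $b=\lfloor(1+7\gamma)B\rfloor+1\le s$. The empirical term in Eq. 7 is at most $\|g_k\|/\sqrt n\le\gamma B/\sqrt n$.

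*This class has small complexity.* By Eq. 4, the vector of training outputs of any member of $\mathcal F_{b,s}$ is within $\varepsilon b\le\gamma b$ of $u(0)+J_0v$. Also, $\mathbb E\|J_0^\top\xi\|\le\|J_0\|\le\sqrt n$. Therefore

$$\mathcal R(\mathcal F_{b,s})\le\frac{b\,\mathbb E\|J_0^\top\xi\|+\sqrt n\,\gamma b}{n}\le\frac{(1+\gamma)b}{\sqrt n}.$$

*Combining the bounds.* Put $\Lambda=\log(9Mn/(\lambda\delta))\ge2$. Since $b\le s\le5Mn/\sqrt\lambda$, we have $\log(8b^2s^2/\delta)\le4\Lambda$. Using $\min(t^2,M^2)\le M\ell(t)$ and Eq. 7,

$$L_M(W(k))\le\frac M2\left[\frac{\gamma B+2(1+\gamma)\big((1+7\gamma)B+1\big)}{\sqrt n}+3M\sqrt{\frac{2\Lambda}n}\right]\le(1+10\gamma)\frac{MB}{\sqrt n}+3M^2\sqrt{\frac\Lambda n}.\qquad\square$$

### A.3 PROOF OF THEOREM 2

Fix $W(0)$ and a sample satisfying Conditions 1 and 2. Averaging over the signs gives $\mathbb E\|u_i(0)\|^2\le cn$. By Markov's inequality, with probability at least $1-\delta/3$, every $i$ satisfies $\|Y_i-u_i(0)\|\le3\sqrt{cnd_o/\delta}$. On this event,

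$$4B_i\sqrt{\frac n{\lambda_i}}+1\le\frac{13n}{\lambda_0}\sqrt{\frac{cd_o}\delta}\le R\sqrt{\bar m}.$$

Take $\gamma=\sqrt{c/n}\le\frac1{12}$. Then $\varphi_i(R)\le\gamma^2\lambda_i/n$, $\eta\le1/(2n)$ and $4\log(1/\gamma)\le2\log n$. So Eq. 1 holds for every output.

Apply Theorem 1, in the form of the remark after it, to each output with failure probability $\delta/(3d_o)$. Summing over $i$ and using $d_o\le n$ gives Eq. 3. The three failure probabilities add up to at most $\delta$. $\square$

## B PROOFS FOR GAUSSIAN INITIALIZATION

### B.1 PROOF OF COROLLARY 1

Fix a sample satisfying the hypotheses, and put $R=\kappa\lambda_\infty\delta/(18n^2)$. Over the initialization,

$$\mathbb E\varphi(R)\le R/\kappa,\qquad\mathbb E\|u(0)\|^2\le n\kappa^2,\qquad\mathbb E\|H-H^\infty\|^2\le n^2/m.$$

These follow from the bound on the Gaussian density, the independence of the signs, and the independence of the neurons, respectively. By Markov's inequality, with probability at least $1-\delta/3$,

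$$\varphi(R)\le\frac{\lambda_\infty}{2n^2},\qquad\|u(0)\|\le3\kappa\sqrt{\frac n\delta},\qquad\|H-H^\infty\|\le\frac{3n}{\sqrt{m\delta}}\le\frac{\lambda_\infty}{\sqrt n}.\tag{8}$$

Take $\gamma=n^{-1/2}$. Then $H\succeq(1-\gamma)H^\infty$, so $\lambda\ge\frac{11}{12}\lambda_\infty$ and $B\le(1+\gamma)B_\infty$. Moreover,

$$B\sqrt{\frac n\lambda}\le\frac{(\sqrt c+3\kappa)n}{\lambda\sqrt\delta},\qquad R\sqrt m\ge\frac{\sqrt{C(\kappa^2+c)}\;n}{18\lambda_\infty\sqrt\delta}.$$

Thus Eq. 1 holds when $C$ is large. Apply Theorem 1 with failure probability $\delta/3$. As before, we may assume $B_\infty\le M\sqrt n$, so the factor $(1+10\gamma)(1+\gamma)$ adds only $O(n^{-1/2})$. $\square$

### B.2 PROOF OF PROPOSITION 1(a)

We use the following consequence of Rudi et al. (2013, Lemma 3.6 of the extended version). Take $n>3$ i.i.d. vectors in the unit ball, with second-moment matrix $\Sigma$ and empirical version $\hat\Sigma$. Then $\Sigma\preceq2\hat\Sigma+(9\Lambda/n)I$ with probability at least $1-\delta$.

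Let $h=y-f_{W(0)}(x)$, and let $\bar h$ be $h$ clipped to $[-M_0,M_0]$. For fixed $x$, the output $f_{W(0)}(x)$ is $\kappa$-sub-Gaussian. We can therefore choose $M_0=O(\sqrt\Lambda)$ so that $\mathbb E(h-\bar h)^2\le\delta/n$ for every $(x,y)$.

Let $\varphi_x$ be the fraction of neurons with $|w_r(0)^\top x|\le\kappa\delta/n$, so that $\mathbb E\varphi_x\le\delta/n$. By Markov's inequality, with probability at least $1-\delta$, the population and empirical means of $\rho=(h-\bar h)^2+\varphi_x$ are both at most $4/n$.

On the event in Eq. 8, the blocks of $v=v_k$ have norm at most $R\le\kappa\delta/n$. Also, $\|v\|$ and $\|g_k\|$ are $O(B_\infty)$. Put $\psi(x)=\nabla_Wf_{W(0)}(x)$. The coordinate estimate in the proof of Lemma 1 applies to any unit input and gives

$$\big|y-f_{W(k)}(x)-(\bar h-\langle v,\psi(x)\rangle)\big|\le(1+\|v\|)\sqrt\rho.$$

Apply the matrix inequality to the vectors $(\bar h/M_0,\psi(x))/\sqrt2$, and evaluate it at $\sqrt2\,(M_0,-v)$. Using the last display for both the population and the empirical means,

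$$L_\infty(W(k))=O\Big(\frac{\|g_k\|^2+(1+\|v\|)^2+(M_0^2+\|v\|^2)\Lambda}{n}\Big)=O\Big(\frac{(B_\infty^2+\Lambda)\Lambda}{n}\Big).\qquad\square$$

## C LIMITS OF THE STATEMENTS

Throughout this appendix, $n\to\infty$ and $m$ is a sufficiently large power of $n$. Limits and $O(\cdot)$ bounds on random quantities hold in probability.

### C.1 EXAMPLES FOR THEOREM 2

Take one output and a constant label $y=\tau\ge1$. Let $x$ be uniform on $n^3$ standard basis vectors, and let every entry of $W(0)$ equal $1/n$. With probability tending to one, the training inputs are distinct. Then $H=I$ and $\varphi(R)=0$ for $R<1/n$, so the source's conditions on $W(0)$ hold.

The initial outputs tend to zero. Each GD step multiplies the training residuals by $1-\eta$ and leaves the outputs at unseen inputs unchanged. Hence all errors are at most $\tau+o(1)$, while

$$B/\sqrt n\to\tau,\qquad L_\tau(W(k))\to\tau^2/2.$$

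This example has three consequences.

- *The coefficient must grow with $M$.* For $M=\tau$ it must be at least $M/2$. In particular, the printed coefficient $1$ fails when $\tau>2$.
- *The initialization cannot depend on the sample.* Restarting from a late iterate makes $B$ arbitrarily small and leaves the limiting test error unchanged.
- *Boundedness on most inputs is not enough.* Add one basis vector of probability $n^{-2}$, and set the corresponding entry of every $w_r(0)$ to $n^2$. With probability tending to one it is never sampled, yet its contribution to $L_\infty$ tends to infinity.

### C.2 PROOF OF PROPOSITION 1(b)

Let $\kappa=1$ and $\alpha=n^{-3/4}$. Take orthonormal vectors $e,z_1,\dots,z_n,\omega_1,\dots,\omega_{n^3}$, and let $y$ be a uniform sign. With probability $n^{-9/8}$, set $x=ye$. Otherwise set

$$x=\sqrt{1-2\alpha^2}\,z+\alpha\omega+\alpha ye,$$

with $z$ and $\omega$ drawn independently and uniformly from their lists.

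With probability tending to one, the sample omits $\pm e$, its $\omega$'s are distinct, and at least $N=\lceil n/10\rceil$ of the $z_j$ occur with both labels. The last claim follows from the bounded differences inequality, since the expected count is $((1-\exp(-1/2))^2+o(1))n$. Fix such a sample, and let $X$ have the inputs as columns.

*The complexity measure.* We have $H^\infty_{pq}=K(x_p^\top x_q)$, where $K(t)=t/4+t\arcsin(t)/(2\pi)$. The covariance kernel of $u(0)$ is $K(t)+\sqrt{1-t^2}/(2\pi)$ (Cho & Saul, 2009). Both $t\arcsin t$ and $1-\sqrt{1-t^2}$ have nonnegative Taylor coefficients. By the Schur product theorem,

$$H^\infty\succeq\tfrac14X^\top X\succeq\tfrac14\alpha^2I,\qquad\mathbb E\,u(0)u(0)^\top\preceq H^\infty+\mathbf 1\mathbf 1^\top.$$

The first relation gives $\|(H^\infty)^{-1/2}X^\top\beta\|\le2\|\beta\|$ for every $\beta$. Now $y=X^\top e/\alpha$ and $\mathbf 1=X^\top\sum_jz_j/\sqrt{1-2\alpha^2}$. It follows that $\|(H^\infty)^{-1/2}y\|\le2/\alpha$ and $\mathbb E\|(H^\infty)^{-1/2}u(0)\|^2=O(n)$. Hence $B_\infty\le3/\alpha$ with probability tending to one.

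*The test error.* Choose $N$ oppositely labelled pairs that share a $z_j$, using a different $z_j$ for each pair. Put $\mu_p=y_p/N$ on these points and $\mu_p=0$ elsewhere. Let $\nu$ have blocks $a_re/\sqrt m$. Expanding the square and using $K(t)-K(-t)=t/2$,

$$\mathbb E\|J_0^\top\mu-\alpha\nu\|^2=\mu^\top H^\infty\mu-\alpha^2=\frac{1-2K(1-3\alpha^2)-\alpha^2}{N}=O(\alpha/n).\tag{9}$$

Paired inputs are at squared distance $6\alpha^2$, so $\mathbb E(\mu^\top u(0))^2\le6\alpha^2$. Also, $\mu^\top y=2$ and $\|\mu\|=O(n^{-1/2})$.

On the event in Eq. 8, Lemma 2 gives $\|v_k\|=O(1/\alpha)$ and

$$\|g_0+J_0v_k\|\le\|g_k\|+\varepsilon\|v_k\|=O(n^{1/4}).$$

Thus $\mu^\top J_0v_k\to2$. By Eq. 9, this quantity differs from $\alpha\langle\nu,v_k\rangle$ by $O(n^{-1/8})$.

Finally, $f_W(e)-f_W(-e)=\langle\nu,W\rangle$ for every $W$, and $\langle\nu,W(0)\rangle$ is standard normal. So one of $|f_{W(k)}(\pm e)|$ is at least $(1-o(1))/\alpha$. Therefore $L_\infty(W(k))=\Omega(n^{-9/8}\alpha^{-2})=\Omega(n^{3/8})$. $\square$
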